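\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\scrM}{\mathscr{M}}
\newcommand{\etastar}{\eta^{\ast}}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}

\title[The support of optimal reinsurance treaties]
{A short proof of the support theorem\\ for optimal reinsurance treaties}
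\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acciaio, Albrecher and Garc\'ia Flores showed that, under finitely many
constraints, an optimal random reinsurance treaty is carried by pointwise
minimizers of a linearized Lagrangian. They proved a local form of this result
by translating mass and passing to a limit, and a global form by a selection
theorem for analytic sets. We derive both forms from a single comparison of
signs, which uses only continuity and the definition of the support. The local
form is obtained with at least as many competitors as before. The global form
is obtained at every point of the support and for every claim distribution, and
its measurability hypothesis turns out to be automatic.
\end{abstract}
\maketitle

\section{Introduction}

Since de Finetti \cite{deF}, Borch \cite{Borch} and Arrow \cite{Arrow}, a
central aim of reinsurance theory has been to deduce the shape of a contract
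from its optimality. The answer may involve randomization, as shown by Gajek \&
Zagrodny \cite{GZ} and Albrecher \& Cani \cite{AC}. Guerra \& Centeno \cite{GC}
treated a contract as the joint law of the claim and the ceded amount, and
studied it through local perturbations; see Guerra \& de Moura \cite{GM} for
several dependent risks. In this language one considers the problem
\begin{equation}\tag{R}\label{R}
\text{minimize }\calP(\eta)\quad\text{over treaties }\eta
\text{ with }\calG(\eta)\le 0,
\end{equation}
where $\calP$ is a risk measure and $\calG$ collects finitely many constraints.

Acciaio, Albrecher \& Garc\'ia Flores \cite{AAG} proved a general support
theorem for \eqref{R}. Suppose that, at an optimizer $\etastar$, the derivative
of the Lagrangian towards the treaties of a convex set $\calC$ is integration
against a continuous function $h$. The \emph{local form}
\cite[Proposition~4.4]{AAG} says that, for $(x,y)$ in the support of $\etastar$,
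the ceded amount $y$ minimizes $h(x,\cdot)$ over a set of competitors determined
by $\calC$. The \emph{global form} \cite[Proposition~4.7]{AAG} says that, if
$\calC$ contains all treaties and a certain value function is measurable, then
$y$ almost surely minimizes $h(x,\cdot)$ over all amounts between $0$ and $x$.

The two forms have separate proofs in \cite{AAG}. For the first, the mass of a
small ball is translated. One has to check that the result is a treaty,
normalize it, pass to the limit, and treat boundary points separately. For the
second, a competing treaty is built from a universally measurable section of an
analytic set. The global form could also be approached through the interchange
of minimization and integration \cite[Theorem~14.60]{RW}, but that theorem again
rests on measurable selection. Related monotonicity principles for linear
problems over measures are due to Beiglb\"ock \& Griessler \cite{BG} and Zaev
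\cite{Zaev}. More recently, Shyamalkumar \& Wang \cite{SW} gave a simpler
treatment of the de Finetti-type examples of \cite{AAG}, without absolute
continuity of the claims. Their objective is the expected cost and their
constraint bounds one risk measure of the total retained loss, so the general
theorem is outside their scope.

Our main result, Theorem~\ref{thm:main}, contains both forms and has a proof of
a few lines. We perturb $\etastar$ by continuous maps that keep the claim fixed
and send permitted payments to permitted payments, so that the result is always
a treaty. If such a map lowers $h$ at a point of the support, it lowers $h$ on a
ball of positive mass, and this contradicts the first-order condition. For the
global form, the maps ``cede the claim up to the limit $t$'' are enough. Thus no
minimizer has to be selected, no limit of measures is taken, and the boundary
plays no special role.

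Several ingredients are borrowed. Perturbing a treaty on a small ball is the
idea of \cite{GC,GM,AAG}, and is a relative of the needle variations of optimal
control. Arguing from a strict inequality near points of the support is the
usual way to prove cyclical monotonicity of optimal transport plans; see Gangbo
\& McCann \cite{GMc}. The multipliers come from the classical separation
argument, which we include. The contribution of this note is the choice of
perturbations that reduces both forms of the theorem to one inequality.

\medskip
\noindent{\bf Notations.}
Inequalities between vectors, the minimum $x\wedge t$ and the positive part
$x_+$ are taken coordinatewise, and $[0,x]=\{t\mid 0\le t\le x\}$. We write
$\Phi_\#\eta$ for the image of a measure $\eta$ under $\Phi$, $\eta|_B$ for its
restriction to $B$, and $F_\nu$ for the distribution function of $\nu$. The
support $\Supp(\eta)$ consists of the points all of whose neighbourhoods have
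positive mass; its complement is a null set. Results of \cite{AAG} are numbered
as in the arXiv version.

\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:form} introduces treaties and their perturbations, and
Section~\ref{sec:finite} proves the support theorem. The remaining sections are
not needed for that proof. Section~\ref{sec:general} covers the transport
formulation for general constraints, Section~\ref{sec:ex} applies the local form
to Value-at-Risk, and Section~\ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:form}

Let $\mu$ be any probability measure on $\bbR^n_+$, the law of the claims, and
put
\[
\calA=\{(x,y)\in\bbR^n_+\times\bbR^n_+\mid y\le x\}.
\]
A \emph{treaty} is a probability measure on the closed set $\calA$ with first
marginal $\mu$. The treaties form a convex set $\scrM$. Given
$\calP:\scrM\to\bbR$ and $\calS\subset\scrM$, we fix an \emph{optimal} treaty
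$\etastar$, that is, a minimizer of $\calP$ over $\calS$. For a function $f$ on
$\scrM$ and $\eta\in\scrM$, write
\[
Df(\eta)=\lim_{s\downarrow0}\frac{f((1-s)\etastar+s\eta)-f(\etastar)}{s}
\]
when the limit exists. This is $df(\etastar;\eta-\etastar)$ in the notation of
\cite{AAG}.

\begin{definition}
A \emph{revision} is a continuous map $\Phi:\calA\to\calA$ that leaves the claim
coordinate $x$ unchanged. For a Borel set $B\subset\calA$, let
\[
\eta_{\Phi,B}=\etastar|_{\calA\setminus B}+\Phi_\#(\etastar|_B).
\]
\end{definition}

Since mass stays in $\calA$ and claims are unchanged, $\eta_{\Phi,B}$ is a
treaty. We denote by $B_\varepsilon(z)$ the open ball in $\calA$ with centre $z$
and radius $\varepsilon>0$.

\section{The support theorem for finitely many constraints}\label{sec:finite}

In this section $\calS=\{\eta\in\scrM\mid\calG(\eta)\le0\}$ for a function
$\calG:\scrM\to\bbR^m$. As in \cite{AAG}, differentiability is required only
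along a convex set of treaties.

\begin{assumption}\label{ass:C}
The set $\calC\subset\scrM$ is convex and contains $\etastar$. The derivatives
$D\calP$ and $D\calG$ exist on $\calC$ and preserve convex combinations.
\end{assumption}

We begin with the multiplier rule \cite[Proposition~4.2]{AAG}. The argument is
the standard one, used there and in \cite[Ch.~9]{Lue}. It needs the following
fact \cite[Theorem~11.3]{Roc}: if $N,K\subset\bbR^d$ are non-empty, convex and
disjoint, there is $w\ne0$ with $w\cdot a\le w\cdot b$ for all $a\in N$ and
$b\in K$.

\begin{proposition}\label{prop:mult}
Under Assumption~\ref{ass:C}, there is a non-zero pair
$(r,\lambda)\in\bbR_+\times\bbR^m_+$ with $\lambda\cdot\calG(\etastar)=0$ and
\begin{equation}\label{eq:foc}
r\,D\calP(\eta)+\lambda\cdot D\calG(\eta)\ge0\qquad\text{for all }\eta\in\calC.
\end{equation}
One can take $r=1$ if $\calG(\etastar)+D\calG(\eta)<0$ for some $\eta\in\calC$,
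and $(r,\lambda)=(1,0)$ if $\calG$ is constant on $\calC$.
\end{proposition}

\begin{proof}
The convex set
$K=\{(D\calP(\eta),\calG(\etastar)+D\calG(\eta))\mid\eta\in\calC\}$ misses the
open negative orthant $N$ of $\bbR^{1+m}$. Indeed, if $\eta$ gave a point of
$N$, then for small $s>0$ the treaty $\eta_s=(1-s)\etastar+s\eta$ would satisfy
$\calP(\eta_s)<\calP(\etastar)$ and
\[
\calG(\eta_s)=(1-s)\calG(\etastar)
+s\bigl(\calG(\etastar)+D\calG(\eta)\bigr)+o(s)<0,
\]
contrary to optimality. Let $w=(r,\lambda)\neq 0$ separate $N$ from $K$. As
$w\cdot a$ is bounded above on $N$, we have $w\ge0$, and letting $a\to0$ gives
$w\cdot b\ge0$ on $K$. The choice $\eta=\etastar$ yields
$\lambda\cdot\calG(\etastar)\ge0$. Since $\calG(\etastar)\le0$, equality holds,
and \eqref{eq:foc} follows.

If $r=0$, then $\lambda\ne0$, so the inequality $w\cdot b\ge0$ rules out
$\calG(\etastar)+D\calG(\eta)<0$. If $r>0$, we may divide by $r$. Finally, if
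$\calG$ is constant on $\calC$, then $\calC\subset\calS$, and so $D\calP\ge0$ on
$\calC$.
\end{proof}

\begin{assumption}\label{ass:kernel}
There are continuous functions $p:\calA\to\bbR$ and $g:\calA\to\bbR^m$ such
that, for all $\eta\in\calC$, the following integrals exist and satisfy
\[
D\calP(\eta)=\int p\,d(\eta-\etastar),\qquad
D\calG(\eta)=\int g\,d(\eta-\etastar).
\]
\end{assumption}

Call a revision $\Phi$ \emph{admissible at} $z=(x,y)$ if
$\eta_{\Phi,B_\varepsilon(z)}\in\calC$ for arbitrarily small $\varepsilon>0$.
The competitors of $y$ form the closed set
\[
I(x,y)=\overline{\{t\in[0,x]\mid (x,t)=\Phi(x,y)
\text{ for some $\Phi$ admissible at }(x,y)\}}.
\]
It contains $y$, because the identity is admissible.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:C} and \ref{ass:kernel} hold, let $(r,\lambda)$ satisfy
\eqref{eq:foc}, and put $h=rp+\lambda\cdot g$.
\begin{itemize}
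\item[(i)] For every $(x,y)\in\Supp(\etastar)$,
\[
h(x,y)=\min_{t\in I(x,y)}h(x,t).
\]
\item[(ii)] If $\calC=\scrM$, then $I(x,y)=[0,x]$. The set
\[
\Gamma=\Bigl\{(x,y)\in\calA\Bigm| h(x,y)=\min_{t\in[0,x]}h(x,t)\Bigr\}
\]
is closed and contains $\Supp(\etastar)$. In particular, $\etastar(\Gamma)=1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Phi$ be admissible at $z=(x,y)\in\Supp(\etastar)$, and suppose that
$h(\Phi(z))<h(z)$. By continuity, $h\circ\Phi<h$ on every sufficiently small
ball $B$ around $z$. Choose such a ball with $\eta_{\Phi,B}\in\calC$. The
functions $h$ and $h\circ\Phi$ are bounded on $B$, and $\etastar(B)>0$, so
\eqref{eq:foc} gives the contradiction
\begin{equation}\label{eq:key}
0\le\int h\,d(\eta_{\Phi,B}-\etastar)=\int_B(h\circ\Phi-h)\,d\etastar<0.
\end{equation}
Hence $h(z)\le h(\Phi(z))$, and by continuity $h(x,y)\le h(x,t)$ for all
$t\in I(x,y)$.

(ii) Now every revision is admissible. For $t\in[0,x]$, the revision
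$(u,v)\mapsto(u,u\wedge t)$ sends $(x,y)$ to $(x,t)$. So $I(x,y)=[0,x]$, and
$\Supp(\etastar)\subset\Gamma$ by (i). Finally, $\Gamma$ is the intersection
over $t\in\bbR^n_+$ of the closed sets
$\{(x,y)\in\calA\mid h(x,y)\le h(x,x\wedge t)\}$.
\end{proof}

\begin{remark}
Let us check that the theorem contains both results of \cite{AAG}.
Proposition~4.4 there asserts minimality over some closed set $I$ with
$y\in I\subset[0,x]$. As $I=\{y\}$ would do, its content lies in the set
constructed in its proof. That set is the closure of the set of those $t$ with
$0<t<x$ for which translating the mass of $B_\varepsilon(x,y)$ by $(0,t-y)$
gives an element of $\calC$ for arbitrarily small $\varepsilon$. For such $t$,
the revision
\[
(u,v)\mapsto\bigl(u,\;u\wedge(v+t-y)_+\bigr)
\]
agrees with the translation near $(x,y)$, and is therefore admissible. So the
set of \cite{AAG} is contained in $I(x,y)$. Part (ii) gives Proposition~4.7
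there, without its measurability hypothesis. The standing assumptions of
\cite{AAG} on $\mu$ (a density and finite means) and on $\calP,\calG$ (lower
semi-continuity) have not been used. \hfill$\diamond$
\end{remark}

The last part of the next corollary is \cite[Corollary~4.8]{AAG}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}(ii), the following hold.
\begin{itemize}
\item[(a)] The function $\underline h(x)=\min_{t\in[0,x]}h(x,t)$ is Borel.
\item[(b)] If $h(x,\cdot)$ has a unique minimizer $f(x)$ in $[0,x]$ for every
$x$, then $f$ is continuous and $\etastar=(\mathrm{Id},f)_\#\mu$.
\item[(c)] If $\calG=0$, $\calP(\eta)=\int p\,d\eta$ and $h=p$, then a treaty
$\eta$ is optimal if and only if $\eta(\Gamma)=1$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) As the infimum of the continuous functions $x\mapsto h(x,x\wedge t)$,
$t\in\bbR^n_+$, the function $\underline h$ is upper semi-continuous.

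(b) The function $f$ is locally bounded and has the closed graph $\Gamma$, so it
is continuous. This graph carries $\etastar$.

(c) Necessity is the theorem, applied to $\eta$ with $(r,\lambda)=(1,0)$.
Conversely, if $\eta(\Gamma)=1$, then
$\calP(\eta)=\int\underline h\,d\mu\le\calP(\vartheta)$ for every
$\vartheta\in\scrM$.
\end{proof}

\begin{remark}
By (a) and (b), the measurability problems described in
\cite[Remarks~4.9 and 4.10]{AAG} cannot occur for continuous kernels. In the
example given there, $p$ is the distance to the graph of
$x\mapsto x\mathbf 1_E(x)$ for a non-measurable set $E$. At a boundary point
$x>0$ of $E$ one has $p(x,0)=p(x,x)=0$, so the minimizer is in fact not unique.
\hfill$\diamond$
\end{remark}

\section{General constraints}\label{sec:general}

For arbitrary $\calS$, the support theorem is complemented in \cite{AAG} by an
iterated transport formulation and a criterion for optimal treaties to be
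deterministic (Propositions~5.3 and 5.4 there). We include both for
completeness and claim no novelty for them. The first is proved as in
\cite{AAG}. For the second we use the classical exchange argument in place of a
quoted theorem on optimal maps. Let $\Pi(\mu,\nu)$ be the set of couplings of
$\mu$ and $\nu$, and $\pi_2(\calS)$ the set of second marginals of treaties in
$\calS$.

\begin{proposition}
Suppose that there is a measurable function $p$ such that, for every
$\eta\in\calS$, $p$ is $\eta$-integrable,
$D\calP(\eta)=\int p\,d(\eta-\etastar)$, and
$\calP(\etastar)\le\calP((1-s)\etastar+s\eta)$ for $0\le s\le1$. Then
\begin{equation}\label{eq:iter}
\int p\,d\etastar=\min_{\nu\in\pi_2(\calS)}\;
\inf_{\eta\in\Pi(\mu,\nu)\cap\calS}\int p\,d\eta .
\end{equation}
Suppose further that $n=1$, that $\mu$ is atomless with finite mean, that
$\Pi(\mu,\nu)\cap\scrM\subset\calS$ for all $\nu\in\pi_2(\calS)$, and that
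$p(x,y)=a(x-y)+k(y)$, where $a:\bbR\to\bbR$ is strictly convex and both terms
are integrable under each $\eta\in\calS$. Then each inner problem has the unique
minimizer $(\mathrm{Id},F_\nu^{-1}\circ F_\mu)_\#\mu$. In particular,
$\etastar$ is deterministic.
\end{proposition}

\begin{proof}
We have $D\calP\ge0$ on $\calS$, so $\etastar$ minimizes $\int p\,d\eta$ over
$\calS$. Grouping treaties by their second marginal gives \eqref{eq:iter}.

Now fix $\nu$. Dropping $k$ and subtracting a supporting line from $a$ changes
the cost by a constant, so assume $k=0$ and $a\ge0$. The cost is then lower
semi-continuous on the non-empty, weakly compact set $\Pi(\mu,\nu)\cap\scrM$,
and attains its minimum. Let $(X,Y)$ and $(X',Y')$ be independent samples from a
minimizer, and exchange $Y$ and $Y'$ on the event $E=\{(X-X')(Y-Y')<0\}$. By
symmetry the two new pairs have the same law, and this law lies in
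$\Pi(\mu,\nu)$ because the unordered pair $\{Y,Y'\}$ is unchanged.

On $E$, say with $X<X'$, we have $Y'<Y\le X<X'$, so the new law is a treaty.
Moreover, $X-Y'$ and $X'-Y$ lie strictly between $X-Y$ and $X'-Y'$ and have the
same sum. By strict convexity, the exchange strictly lowers the total cost of
the two pairs on $E$, so $\bbP(E)=0$. By independence, for all $s,t$, one of
$\bbP(X\le s,Y>t)$ and $\bbP(X>s,Y\le t)$ vanishes. Thus
$\bbP(X\le s,Y\le t)=F_\mu(s)\wedge F_\nu(t)$. Since $F_\mu(X)$ is uniform, this
is the distribution function of $(X,F_\nu^{-1}(F_\mu(X)))$.
\end{proof}

\section{An example}\label{sec:ex}

The local form is designed for constraints such as Value-at-Risk, where one
works with $\calC\ne\scrM$. The freedom to choose the revision also shortens
this application. We recover the description of the support obtained in
Steps~1--5 of \cite[Appendix~A.2]{AAG}; see \cite{SW} for a direct solution of
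this particular problem.

\begin{example}
Let $\mu$ have finite means, and let $0<\beta_1<\dots<\beta_n$ and
$0<\alpha<1$. With $L(x,y)=\sum_i(x_i-y_i)$, put
\[
\calP(\eta)=\int\beta\cdot y\,d\eta,\qquad
V(\eta)=\inf\{s\mid\eta(L>s)\le\alpha\},\qquad \calG=V-c .
\]
Let $v^\ast=V(\etastar)$ and $\calC=\{\eta\in\scrM\mid V(\eta)=v^\ast\}$. For
any $\delta>0$, a treaty $\eta$ lies in $\calC$ if and only if
\begin{equation}\label{eq:var}
\eta(L>v^\ast)\le\alpha<\eta(L>s)\qquad\text{for all }
v^\ast-\delta<s<v^\ast .
\end{equation}
So $\calC$ is convex. As $\calG$ is constant on $\calC$,
Theorem~\ref{thm:main}(i) applies with $h(x,y)=\beta\cdot y$. Let
$(x,y)\in\Supp(\etastar)$.

If $L(x,y)\ne v^\ast$, take $\Phi(u,v)=(u,\theta v)$ with $\theta<1$ close to
$1$. For small $\delta$ and on a small ball around $(x,y)$, the functions $L$
and $L\circ\Phi$ are either both above $v^\ast$ or both below $v^\ast-\delta$.
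The probabilities in \eqref{eq:var} are then unchanged, so $\Phi$ is admissible.
Hence $\beta\cdot y\le\theta\,\beta\cdot y$, that is, $y=0$.

If $L(x,y)=v^\ast$, take $\Phi(u,v)=(u,\kappa(u,v))$, where
\[
\kappa_i(u,v)=u_i\wedge\Bigl(\sum_{j=1}^n v_j-\sum_{j<i}u_j\Bigr)_+ .
\]
This revision keeps the total ceded amount and fills the cheapest lines first,
so $\kappa(u,v)$ is the unique minimizer of $\beta\cdot t$ among the
$t\in[0,u]$ with that total. Since $L\circ\Phi=L$, it is admissible, and
therefore $y=\kappa(x,y)$. Altogether, every point of the support satisfies
\[
y=0\qquad\text{or}\qquad
y_i=x_i\wedge\Bigl(\sum_{j\ge i}x_j-v^\ast\Bigr)_+\quad\text{for }i=1,\dots,n.
\]
\hfill$\diamond$
\end{example}

\section{Conclusion}\label{sec:conc}

Both forms of the support theorem of \cite{AAG} follow from separation in
$\bbR^{1+m}$ and the single inequality \eqref{eq:key}. Measurable selection is
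unnecessary because every permitted payment $t\in[0,x]$ is the value at $x$ of
a continuous contract, namely $u\mapsto u\wedge t$. In applications with
$\calC\ne\scrM$, what remains is to find revisions that respect the constraint,
as in Section~\ref{sec:ex}.

\end{document}
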